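# Rejection sampling with an unreliable hat function and exact simulation of common bases of two matroids in worst-case polynomial time

Claude

*Autonomous unpublished manuscript*

**Summary.**
A product of two densities can be hard to simulate exactly even when each factor is easy. We consider a non-zero product $g_1g_2$ on the subsets of fixed size of a finite set. The factors are integer valued, can be evaluated, and each has a known point of positive mass. We assume that $g_1$ and the complement of $g_2$ are strongly log-concave. Using exact rational coin flips, we construct a rejection sampler whose trials take polynomial time on every run and accept with probability at least $1/2$. The accepted value has exactly the target law. This covers the common bases of two matroids, products of two fixed-size determinantal laws, and contingency tables with cell bounds, the last in time polynomial in the table size and total count. Earlier efficient samplers for these classes are approximate, or polynomial only in expectation. Our hat function is built from pilot simulations and is occasionally invalid. A stable proof of the Alexandrov–Fenchel inequality traces each violation to an atypical feature of the pilot, and the missing mass is restored by oversampling that feature. The polynomial has high degree, so the result is theoretical.

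*Keywords:* Alexandrov–Fenchel inequality; Contingency tables; Exact Monte Carlo simulation; Interruptible sampling; Matroid intersection; Rejection sampling.

## 1. Introduction

Exact simulation methods differ in what they guarantee about running time. In coupling from the past (Propp and Wilson, 1996) the output generally depends on the length of the run, so abandoning long runs introduces bias (Fill, 1998). Rejection sampling with trials of fixed cost has no such bias. Its difficulty is that it needs a hat function which is both valid everywhere and reasonably tight.

By a *bounded rejection sampler* for $f\ge0$ we mean a procedure with three properties:

- it stops within polynomially many steps on every run;
- it either rejects or returns a state, and each state $x$ is returned with probability exactly $cf(x)$, where $c$ does not depend on $x$;
- it rejects with probability at most $1/2$.

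A step is a bit operation, an evaluation of a given function, or a uniform draw from a computed range of integers. Apart from allowing such draws, this is the notion of exact generation of Jerrum et al. (1986). If trials are padded to equal length and repeated until acceptance, the output is independent of the running time. Repetition also raises any constant acceptance probability to $1/2$.

### 1.1. Motivation: exact simulation from a product of two discrete densities

Dai (2017) proposed to simulate from $f\propto g_1g_2$ without a hat function. He started from the fact that two independent discrete draws from $g_1$ and $g_2$, conditioned to agree, have law $f$. His continuous version uses diffusion bridges and led to Monte Carlo fusion (Dai et al., 2019). In high dimension, however, agreement is usually exponentially rare, so the discrete problem is itself difficult.

The central example is matroid intersection. Here $g_1$ and $g_2$ are uniform on the bases of two matroids. Each can be simulated approximately by a rapidly mixing chain (Anari et al., 2019). Approximate counting and sampling for the product were achieved only recently, by OpenAI (2026a) and Chen and Liu (2026), the latter also treating log-concave weights.

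There are two general routes from approximation to exactness. Jerrum et al. (1986) obtain a bounded sampler from *deterministic* approximate counting. That is impossible in polynomial time even for one matroid given by an oracle (Azar et al., 1994). Göbel et al. (2024) correct an approximate sampler by an exponentially long computation which is rarely needed. This gives polynomial *expected* time, and they ask whether the stronger requirement of Jerrum et al. can be met. We meet it for matroid intersection and its weighted generalisation.

Strong log-concavity is defined in Section 2.1. Write $[m]=\{1,\dots,m\}$. The *complement* of a function $g_2$ on subsets of $[m]$ is $T\mapsto g_2([m]\setminus T)$.

**Theorem 1.1.** *Let $g_1,g_2$ map the $r$-subsets of $[m]$ to $\{0,\dots,2^b\}$. Let each be given by an evaluation oracle and one set on which it is positive. Suppose that $g_1$ and the complement of $g_2$ are strongly log-concave, and that $g_1g_2\not\equiv0$. Then $g_1g_2$ has a bounded rejection sampler with cost polynomial in $m$ and $b$.*

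We derive this from a more symmetric statement. A function $g$ on $d$-subsets of $[n]$ is extended to $x\in[n]^d$ by $g(x)=g(\{x_1,\dots,x_d\})$, with $g(x)=0$ if an element is repeated.

**Theorem 1.2.** *Let $g$ be strongly log-concave on the $d$-subsets of $[n]$, with values in $\{0,\dots,2^b\}$, and given as in Theorem 1.1. Let $v_1,\dots,v_d\in\{0,\dots,2^b\}^n$. If*
$$f(x)=g(x)\prod_{j=1}^d v_j(x_j),\qquad x\in[n]^d, \tag{1}$$
*is not identically zero, then it has a bounded rejection sampler with cost polynomial in $n$ and $b$.*

**Corollary 1.3.** *Each of the following laws has a bounded rejection sampler, provided that its support is not empty.*

*(a) The uniform law on the common bases of two matroids given by independence oracles.*

*(b) The law proportional to $\det(L_S)\det(L'_S)$ on sets $S$ of a given size, for rational positive semidefinite matrices $L,L'$.*

*(c) The uniform law on non-negative integer tables with given margins and given upper bounds on the cells. Here the cost is polynomial in the number of cells and the total count.*

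For tables without cell bounds, OpenAI (2026b) gives an exact sampler whose expected cost is polynomial in the dimensions and the binary length of the margins. Part (c) has a worse dependence on the margins, but its bound holds on every run.

### 1.2. The new idea and the structure of the paper

Pilot simulations give a hat function which is valid with overwhelming probability. The remaining probability causes a tiny bias. To remove it in bounded time, we must generate the misleading pilots far more often than they occur naturally, and with a known likelihood ratio.

We do this by making the proof that the pilot is reliable into an algorithm. Given a state at which the hat fails, the algorithm follows the proof backwards. It ends at a statistic of the pilot whose mean is zero and whose observed average is large. The law of the pilot can be tilted explicitly towards that statistic.

The proof must therefore use only quantities that can be computed from the pilot. These obey the rules of summation only up to an inverse polynomial error. The main difficulty is that the usual induction for the Alexandrov–Fenchel inequality magnifies such errors exponentially. We give an induction which magnifies them polynomially.

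Section 2 presents the general sampler. Section 3 constructs the hat when the vectors $v_j$ are comparable, and Section 4 traces its violations. Section 5 removes comparability and proves the results above. Section 6 is a discussion.

## 2. Methodology

### 2.1. Preliminaries

We take $d\ge2$, since smaller $d$ is trivial. A non-zero function $g\ge0$ on $d$-subsets is *strongly log-concave* if

(L1) its support is the set of bases of a matroid, and

(L2) for every $(d-2)$-set $A$, the matrix $(g(A+k+l))_{k,l}$ has at most one positive eigenvalue.

Entries with a repeated element are zero. Define the symmetric multilinear form
$$M(u_1,\dots,u_d)=\sum_x g(x)\prod_j u_j(x_j).$$
We use three facts from Brändén and Huh (2020).

- For non-negative $u_3,\dots,u_d$, the bilinear form $M(\cdot,\cdot,u_3,\dots,u_d)$ has at most one positive eigenvalue.
- A product of strongly log-concave functions on disjoint ground sets is strongly log-concave.
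- Indicators of matroid bases and homogeneous strongly Rayleigh measures are strongly log-concave.

The last two classes are closed under complements. Fixed-size determinantal laws are strongly Rayleigh (Borcea et al., 2009).

A set is *independent* if it lies in a basis of the matroid in (L1). Suppose that a basis $B$ contains $A$ and $l\notin B$. Then $A+l$ is independent exactly when $B-k+l$ is a basis for some $k\in B\setminus A$. So the oracle lets us test independence and compute a canonical basis containing any independent set.

Let $H$ be a non-negative symmetric matrix and $v$ a positive vector. Write $H(y,y')=y^{\top}Hy'$ and
$$\|y\|_{H,v}^2=\sum_l (Hv)(l)\,y(l)^2/v(l).$$
Then $|H(y,y')|\le\|y\|_{H,v}\|y'\|_{H,v}$. Let $\lambda(H,v)$ be the second largest eigenvalue of the random walk with conductances $v(k)v(l)H(k,l)$, ignoring isolated vertices. By the Courant–Fischer theorem,
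$$\lambda(H,v)\le\delta\iff H(y,y)\le\delta\|y\|_{H,v}^2\ \text{ on some hyperplane}. \tag{2}$$

We also use the following form of the theorem of Oppenheim (2018).

(O) Let $\Theta$ be a non-negative symmetric three-way array which vanishes on repeated indices, and put $\Theta v=\sum_kv(k)\Theta(k,\cdot,\cdot)$. Suppose that the graph of $\Theta v$ is connected and that $\lambda(\Theta(k,\cdot,\cdot),v)\le\delta$ for every non-zero slice, where $0\le\delta\le1/2$. Then $\lambda(\Theta v,v)\le\delta/(1-\delta)$.

### 2.2. Rejection sampling with an unreliable hat function

A *pilot* $\omega$ consists of two arrays, each of $N$ independent uniform bit strings. Fix an integer $\ell\ge d\log_2n$ and a rational $\varepsilon\in(0,1)$, with $\ell$ and $1/\varepsilon$ polynomially bounded. Neither may depend on $N$. All computations in the following conditions must take polynomial time on every run.

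**Condition 2.1.** *From $\omega$ we can compute a number $\tilde Z\ge2^{-\ell}\max f$. We can also simulate and evaluate a probability mass function $\nu$, depending on $\omega$, with the same support as $f$.*

The hat function is $2\tilde Z\nu$. A state $x$ with $f(x)>0$ is *exceptional* if $f(x)/\nu(x)\notin[\tilde Z/2,2\tilde Z]$.

**Condition 2.2.** *There is a family of tests, with labels $e\in\{0,1\}^\ell$. A test is a computable function $D_e$, with values in $[-1,1]$, of one string from a specified array. A test on the second array may depend on the first array. With $\theta=\varepsilon/8$, the function $1+\theta D_e$ is a probability density with respect to the uniform law, and we can simulate from it.*

The pilot *fails* test $e$ if the average of $D_e$ over the strings $r_1,\dots,r_N$ of its array exceeds $\varepsilon/4$.

**Condition 2.3.** *There is a deterministic procedure* Trace *which, given $\omega$ and an exceptional state, returns the label of a test that $\omega$ fails.*

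Put $N=\lceil192\ell/\varepsilon^2\rceil$ and $R_e(\omega)=\prod_{i=1}^N(1+\theta D_e(r_i))$.

> **Algorithm 1: one trial.** Choose branch A or branch B with equal probabilities.
>
> A1. Simulate a uniform pilot $\omega$ and then $x\sim\nu$. Reject if $x$ is exceptional.
>
> A2. Return $x$ with probability $f(x)/\{2\tilde Z\nu(x)\}$, and otherwise reject.
>
> B1. Simulate $x\in[n]^d$ and $e\in\{0,1\}^\ell$ uniformly. Reject if $e$ is not a label.
>
> B2. Simulate $\omega$ with density $R_e$, one string at a time.
>
> B3. Reject unless $x$ is exceptional and $\mathrm{Trace}(\omega,x)=e$.
>
> B4. Return $x$ with probability $n^d2^\ell f(x)/\{2\tilde ZR_e(\omega)\}$, and otherwise reject.

**Lemma 2.1.** *Under Conditions 2.1 to 2.3, Algorithm 1 returns $x$ with probability $f(x)\,E\{1/(4\tilde Z)\}$, where the expectation is over a uniform pilot. It accepts with probability at least $1/10$.*

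*Proof.* We have $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. So if $\omega$ fails test $e$,
$$R_e(\omega)\ge\exp\{N(\theta\varepsilon/4-\theta^2)\}\ge e^{3\ell}.$$
Hence the probability in B4 is at most one.

Let $U(\omega)$ be the uniform probability of $\omega$. Branch A accepts each non-exceptional pair $(\omega,x)$ with probability $U(\omega)f(x)/(4\tilde Z)$. For an exceptional pair, exactly one label survives B3, and branch B accepts the pair with this same probability. Summing over $\omega$ proves the first claim.

Since $ER_e=1$, a uniform pilot fails some test with probability at most $2^\ell e^{-3\ell}<1/5$. If it fails none, no state is exceptional, and A2 accepts with probability at least $1/4$. ∎

*Remark 1.* Giving each exceptional pair a single label is the device of Karp et al. (1989). Deducing that a random input is atypical from the failure of an algorithm appears in Moser (2009), and Jeřábek (2007) develops approximate counting on that basis. Dai (2017) reweights layers of Brownian paths, and Vence-Nogueira (2026) corrects failed pilots by tilting auxiliary draws. Those two methods have random running times. Our main task is to establish Condition 2.3.

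## 3. The hat function for comparable weights

Let $V$ be the matrix with rows $v_j$. We call it *$K$-comparable* if its entries are positive integers and $v_i(l)\le Kv_j(l)$ for all $i,j,l$. Sections 3 and 4 prove the following.

**Proposition 3.1.** *If $V$ is $K$-comparable, with $K\ge2d^2$, then the conclusion of Theorem 1.2 holds with cost polynomial in $n$, $b$ and $K$.*

### 3.1. Nodes and Markov chains

Let $\mathcal V$ be the set of $K$-comparable matrices with entries at most $4nd^32^b$. A *node* is a pair $\alpha=(V,\sigma)$. Here $V\in\mathcal V$, and $\sigma$ assigns distinct elements to the positions outside a set $J\subseteq[d]$. These elements must form an independent set $A$. The positions in $J$ are *free*, and $|J|$ is the *size* of the node. Put
$$f_\alpha(x)=g(x)\prod_{j\in J}v_j(x_j)$$
if $x$ extends $\sigma$, and $f_\alpha(x)=0$ otherwise. The child $\alpha[j\leftarrow l]$ assigns $l$ to the free position $j$. Sums over children omit those $l$ which do not give a node.

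The Markov kernel $P$ of a node chooses uniformly among at most $d^2$ heat-bath updates $\Pi$ for $f_\alpha$. There is one update for each free position, which resamples that position. There is one for each pair of free positions, which chooses between $x$ and the state $x^{ij}$ with those positions exchanged. Define
$$\Gamma\psi=\sum_\Pi\{\Pi(\psi^2)-(\Pi\psi)^2\}.$$
The odds of $x^{ij}$ against $x$ lie in $[K^{-2},K^2]$. Together with Jensen's inequality, this gives the pointwise bounds
$$\{\psi(x)-\psi(x^{ij})\}^2\le4K^2\,\Gamma\psi(x),\qquad (P\psi)^2\le P(\psi^2)-\Gamma\psi/d^2. \tag{3}$$

Each node $\alpha$ of positive size has an annealing path. Choose a completion $x^*$ of $\sigma$ with $g(x^*)>0$, whose free coordinates depend only on $(J,A)$. Put $\mu=2nd2^b$. For $j\in J$, column $x_j^*$ of the matrix $V_1$ has entry $2d^2\mu$ in row $j$ and $\mu$ in the other rows. All other entries of $V_1$ are one.

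Repeatedly replacing a largest entry $u$ by $\lceil u/2\rceil$ joins any matrix in $\mathcal V$ to the matrix of ones, without leaving $\mathcal V$. We therefore obtain a path $V_1,\dots,V_q=V$ in which each step changes one entry by a factor of at most two. Its length is at most a polynomial $q_{\max}$ in $n$ and $b$.

Let $\alpha_i=(V_i,\sigma)$, with weights $f_i$ and kernel $P_i$. Let $\alpha_0$ be the node of size zero at $x^*$, and put $f_0=f_1\mathbf 1_{\{x^*\}}$. The ratios
$$\varphi_i=f_{i-1}/(2f_i),\qquad 1\le i\le q,$$
lie in $[0,1]$, and they are at least $1/4$ for $i\ge2$. We also have
$$f_1(x)\le f_1(x^*)\prod_{j\in J}\beta_j(x_j),\qquad \sum_l\beta_j(l)\le1+1/d. \tag{4}$$
To see this, take $\beta_j(x_j^*)=1$, take $\beta_j(x_i^*)=1/(2d^2)$ for the other $i\in J$, and take $\beta_j(l)=2^b/\mu$ for all remaining $l$.

### 3.2. The first array: estimates and proposals

Fix $i\le q$. Consider the chain which makes $T$ steps with each of $P_1,\dots,P_i$ in turn, where $T$ is chosen in Section 4.4. A string of the first array has one block of bits for each step. The block selects the next state by inverting the distribution function. Blocks are long enough that each row of the resulting kernel $\tilde P_h$ is within $\varepsilon/2$ of that of $P_h$ in $\ell^1$.

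Start this chain at $x$ after step $\tau$. Let $G_\tau(x)$ be the average, over the $N$ strings, of $\varphi_i$ at the final state. Thus $G_{iT}=\varphi_i$. Put $\hat\varphi_i=\max\{G_0(x^*),1/16\}$ and
$$\hat Z(\alpha)=f_1(x^*)\Big/\prod_{i=1}^q(2\hat\varphi_i),\qquad \tilde Z(\alpha)=\sum_lv_j(l)\hat Z(\alpha[j\leftarrow l]), \tag{5}$$
where $j$ is the first free position. At size zero put $\hat Z=\tilde Z=g(A)$. The logarithms of these numbers are polynomially bounded, uniformly in $\omega$ and $N$.

The proposal for $\alpha$ fills the free positions in order, with probabilities proportional to the terms of $\tilde Z$. It uses one block of bits for each position. Blocks are long enough to make the relative rounding errors at most $1/(4d)$. Write $X_\alpha(r)$ for the state produced by a string $r$, and $\nu_\alpha$ for its exact law. Each set $X_\alpha^{-1}(x)$ is a computable product of intervals. Condition 2.1 holds at the node with all positions free.

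Exceptional states for $\alpha$ are defined using $f_\alpha$, $\nu_\alpha$ and $\tilde Z(\alpha)$. Call a node *consistent* if $|\tilde Z/\hat Z-1|\le1/(4d)$. Apart from rounding, $f_\alpha(x)/\nu_\alpha(x)$ equals $\tilde Z(\alpha)$ times the product of $\tilde Z/\hat Z$ over the smaller nodes on the way to $x$. Since $(1-1/(4d))^{2d}\ge1/2$, we obtain:

(E) *From a state exceptional for $\alpha$, we can find an inconsistent node of smaller size.*

### 3.3. The second array: empirical sums and tests

Let $r_1,\dots,r_N$ be the second array and put $X_t=X_\alpha(r_t)$. Define
$$S_\alpha(\psi)=\frac1N\sum_{t=1}^N\psi(X_t)\frac{f_\alpha(X_t)}{\nu_\alpha(X_t)},\qquad Z_\alpha=S_\alpha(1)>0.$$
This is a positive linear functional, and it is exact at size zero. The free coordinates of $X_t$ and their weights depend on $\alpha$ only through $(V,J,A)$. For fixed $V$ we may therefore write $Z_\alpha=Z(J,A)$.

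A typical pilot satisfies relations of two kinds:
$$|G_{\tau-1}(x)-P_hG_\tau(x)|\le\varepsilon\qquad\text{if step $\tau$ uses $P_h$}; \tag{R1}$$
$$|S_\alpha(\psi)-cS_{\alpha'}(\psi')|\le\varepsilon(Z_\alpha+cZ_{\alpha'})\qquad\text{if } f_\alpha\psi=cf_{\alpha'}\psi'. \tag{R2}$$
We use (R2) only for a node and one of its children, or for consecutive nodes of an annealing path. The constant $c>0$ is determined by the pair. The functions take values in $[0,1]$ and come from the list
$$1,\quad G,\quad G^2,\quad \Pi G,\quad \Pi(G^2),\quad \Gamma G/d^2,$$
where $G$ is one of the $G_\tau$. They may be multiplied by some $\varphi_h$ or by an indicator $\mathbf 1\{x_j=l\}$. So each relation has a label of polynomial length, and this length does not depend on $N$.

**Lemma 3.2.** *There are tests satisfying Condition 2.2 with the following properties. A violation of (R1) yields a failed test. A violation of (R2) yields a failed test or an inconsistent node smaller than the larger of $\alpha,\alpha'$.*

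*Proof.* For (R1), let $F(r)$ be the final value of $\varphi_i$ when the chain starts at $x$ after step $\tau-1$. Let $\bar F(r)$ be its average over block $\tau$. The tests are $D=\pm(F-\bar F)$. Their averages over the array are $\pm\{G_{\tau-1}(x)-\tilde P_hG_\tau(x)\}$, so one of them fails if (R1) is violated. Given the other blocks, $D$ has mean zero and is constant on each of polynomially many intervals of block $\tau$. Hence we can simulate from $1+\theta D$.

For (R2), let $u(x)=f_\alpha(x)\psi(x)$, except that $u(x)=0$ if $x$ is exceptional for either node. Put $B=2\{\tilde Z(\alpha)+c\tilde Z(\alpha')\}$ and
$$F=\frac{u}{B\nu_\alpha}\circ X_\alpha,\qquad F'=\frac{u}{B\nu_{\alpha'}}\circ X_{\alpha'}.$$
Both take values in $[0,1]$. The tests are $\pm(F'-F)$.

To simulate from $1+\theta(F'-F)$, draw $r$ uniformly. With probability $\theta F(r)$, replace it by a uniform element of $X_{\alpha'}^{-1}(X_\alpha(r))$. The mass moved through the state $x$ is $\theta u(x)/B$. So the density $\theta F$ is removed and $\theta F'$ is added. The other sign is symmetric.

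If one of the $2N$ simulated states is exceptional for either node, apply (E). Otherwise the average of $F'-F$ is $\{cS_{\alpha'}(\psi')-S_\alpha(\psi)\}/B$, and $B\le4(Z_\alpha+cZ_{\alpha'})$. A violation of (R2) then makes one of the two tests fail. ∎

## 4. Tracing a violation of the hat function

### 4.1. Traceable statements

Call a statement about a node *traceable* if, whenever it is false, a deterministic polynomial-time procedure finds a violated relation (R1) or (R2). That relation must involve no node larger than the given one.

We use the following principle. Suppose that the statements of a family can be decided in polynomial time. Suppose also that each follows from a computable polynomial list of relations, statements already known to be traceable, and members of the family at smaller nodes. Then the family is traceable. Indeed, from a false member we move to a false item on its list, and the size can decrease at most $d$ times.

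Every statement below compares computable numbers, or asserts that a computable quadratic polynomial is non-negative on a hyperplane. All are decidable by rational linear algebra. In the proofs we may therefore assume the relations and earlier statements that we invoke.

The symbol $\eta$ denotes a quantity of the form $(nK)^C\varepsilon$, where the absolute constant $C$ may change between occurrences. We choose $\varepsilon$ last, so these quantities can be made smaller than any required inverse polynomial. Put $\kappa=1+4/d$, so that $\kappa^d\le55$. In our inductions, the error at size $j$ is at most $\kappa$ times the error at size $j-1$, plus one fixed $\eta$. It is then at most $(j+1)\kappa^j\eta$. The inductive statements are understood with these explicit errors.

Apply (R2) to a node and each of its children at a free position $j$. Taking $\psi=1$ shows that $v_j(l)Z_{\alpha[j\leftarrow l]}\le2Z_\alpha$. Summing over $l$ then gives
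$$\Big|S_\alpha(\psi)-\sum_lv_j(l)S_{\alpha[j\leftarrow l]}(\psi)\Big|\le3n\varepsilon Z_\alpha. \tag{6}$$

For $\psi=G$ or $G^2$, it follows that
$$|S_\alpha(\Pi\psi)-S_\alpha(\psi)|\le\eta Z_\alpha \tag{7}$$
is traceable. If only the positions updated by $\Pi$ are free, (6) compares both terms with the true sums, which are equal. Otherwise we split another position by (6) and use induction.

### 4.2. A stable Alexandrov–Fenchel inequality

Fix $V$ and put $w(l)=\min_jv_j(l)$, so that $w\le v_j\le Kw$. A *frame* is a pair $(J,A)$ with $A$ independent and $|J|+|A|=d-1$. For distinct $r,s\in J$ define
$$z(l)=Z(J,A+l),\qquad H_r(k,l)=Z(J-r,A+k+l),$$
$$\Theta_{rs}(k,l,m)=Z(J-r-s,A+k+l+m).$$
An entry is zero if its elements are repeated or dependent. By (6), $z$ agrees with $H_rv_r$, and $H_r$ agrees with $\Theta_{rs}v_s$, within entrywise factors $1\pm\eta$.

A vector $y$ on the support of $z$ is *balanced* if $z\cdot y=0$. Define
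$$\mathcal N(y)=\sum_l\frac{z(l)y(l)^2}{w(l)},\qquad Q_r(y)=-H_r(y,y),\qquad W=\mathcal N+4dK\sum_{r\in J}Q_r.$$
Then
$$\tfrac12\|y\|^2_{H_r,v_r}\le\mathcal N(y)\le2K\|y\|^2_{H_r,v_r},\qquad |Q_r|\le2\mathcal N,\qquad W\le9d^2K\,\mathcal N. \tag{8}$$

For true sums, the Alexandrov–Fenchel inequality says that $Q_r\ge0$ on balanced vectors. Our substitute is
$$Q_r(y)\ge-a_{|J|}W(y)\quad\text{for all $r\in J$ and balanced $y$}, \tag{9}$$
where $a_j=j\kappa^j(nK)^{C_1}\varepsilon$ and $C_1$ is an absolute constant fixed in Lemma 4.2.

The spectral induction of Oppenheim (2018), or of Shenfeld and van Handel (2019), would change norm at every step. This loses a power of $K$ each time. We use it for one step only, to obtain a rough bound, and then recover the lost accuracy using $W$. The idea of passing a balanced signed demand down a tree of conditionings, at a cost controlled by a quadratic signature inequality, should be credited to OpenAI (2026a). Here the recursion must also prove the signature inequality itself, from inexact sums.

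When $s\in J$ is fixed, a superscript $k$ refers to the frame $(J-s,A+k)$.

**Lemma 4.1.** *Let $|J|\ge1$, and assume (9) for all the frames $(J-r,A+k)$. Let $y$ be balanced. Then $\mathcal N(y)\le2W(y)$. Moreover, for each $s\in J$, with $v=v_s$, there are vectors $y^\circ$ and $p$ such that*
$$y^k(l)=y^\circ(l)+v(l)(p_k-p_l)$$
*is balanced for $(J-s,A+k)$, and*
$$\mathcal N(y-y^\circ)\le\eta^2\mathcal N(y), \tag{10}$$
$$\sum_kv(k)Q_r^k(y^k)\le Q_r(y)+\eta\,\mathcal N(y)\qquad(r\in J-s), \tag{11}$$
$$\sum_kv(k)W^k(y^k)+\mathcal C+\frac{\mathcal N(y)}{2d}\le\kappa W(y), \tag{12}$$
*where $\mathcal C=\sum_{k,l}v(k)v(l)H_s(k,l)(p_k-p_l)^2$. The constants in (10) and (11) do not depend on $C_1$.*

*Proof.* *Step 1: a rough spectral bound.* We show that $\lambda(H_s,v_s)\le\delta$ for every $s\in J$, where $\delta=(nK)^{C_1}\eta$. If $|J|=1$, this holds with $\delta=0$ by (L2).

Otherwise choose $r\in J-s$. The slice $\Theta_{rs}(k,\cdot,\cdot)$ is the matrix $H_s$ of the frame $(J-r,A+k)$. By (9), (8) and (2), its eigenvalue $\lambda(\cdot,v_s)$ is at most $18d^2K^2a_d$. Replacing $v_s$ by $v_r$ changes the squared norm in (2) by a factor of at most $K^2$.

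By (L1), the graph of $\Theta_{rs}v_r$ is complete multipartite with at least two parts, and so is connected. Thus (O) bounds $\lambda(\Theta_{rs}v_r,v_r)$ by $36d^2K^4a_d$. We now return to $v_s$ and replace $\Theta_{rs}v_r$ by $H_s$. By (2), this costs a further factor $2K^2$ and an additive $\eta$, which proves the claim.

*Step 2: the construction.* Put $c_{kl}=v(k)v(l)H_s(k,l)$. Let $\mathcal A$ be the random walk with these conductances. Let $\langle\cdot,\cdot\rangle$ be the inner product weighted by the degrees $\sum_lc_{kl}$. Write $y=v(\bar\xi+\xi)$ coordinatewise, with $\bar\xi$ constant and $\langle\xi,1\rangle=0$. Put $y^\circ=v\xi$.

Since $y$ is balanced,
$$|\bar\xi|\langle1,1\rangle=|(H_sv-z)\cdot y|\le\eta\|y\|_{H_s,v}\langle1,1\rangle^{1/2}.$$
This proves (10). Consequently $\mathcal N$ and each $Q_r$ change by at most $\eta\mathcal N(y)$ when $y$ is replaced by $y^\circ$. Step 1 now gives
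$$Q_s(y)\ge-(2\delta+\eta)\mathcal N(y). \tag{13}$$
This holds for every $s\in J$, so $\mathcal N(y)\le2W(y)$ when $\varepsilon$ is small.

Let $p$ solve $(I-\mathcal A)p=-\mathcal A\xi$. We have $z^k=H_s(k,\cdot)$. Hence $z^k\cdot y^k$ is a multiple of $\{\mathcal A\xi+(I-\mathcal A)p\}_k=0$, and $y^k$ is balanced.

Next, $\mathcal C=2\langle\mathcal A\xi,(I-\mathcal A)^{-1}\mathcal A\xi\rangle$. For $-1\le t\le\delta\le1/2$ we have $2t^2/(1-t)\le-t+3\delta$. Expanding $\xi$ in eigenvectors of $\mathcal A$ gives
$$\mathcal C\le Q_s(y)+(6\delta+\eta)\mathcal N(y). \tag{14}$$

*Step 3: the forms $Q_r$.* For $r\ne s$, the array $t_{klm}=v(k)v(l)v(m)\Theta_{rs}(k,l,m)$ is symmetric, and
$$-\sum_kv(k)Q_r^k(y^k)=\sum_{k,l,m}t_{klm}(\xi_l+p_k-p_l)(\xi_m+p_k-p_m).$$
The terms linear in $p$ vanish by symmetry. The terms quadratic in $p$ sum to $\frac12\sum t_{klm}(p_k-p_l)^2\ge0$. The remaining terms sum to $(\Theta_{rs}v)(y^\circ,y^\circ)$, which is at least $-Q_r(y)-\eta\mathcal N(y)$. This proves (11).

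*Step 4: the form $W$.* Using $(a+a')^2\le(1+1/d)a^2+(1+d)a'^2$, we get
$$\sum_kv(k)\mathcal N^k(y^k)=\sum_{k,l}c_{kl}\frac{v(l)}{w(l)}(\xi_l+p_k-p_l)^2\le(1+1/d+\eta)\mathcal N(y)+2dK\mathcal C.$$
Add $\mathcal C$, and add $4dK$ times (11) for each $r\neq s$. Bound $(2dK+1)\mathcal C$ by $4dK$ times the right side of (14). The result is
$$\sum_kv(k)W^k(y^k)+\mathcal C\le W(y)+(1/d+24dK\delta+\eta)\mathcal N(y).$$
For small $\varepsilon$ the last coefficient is at most $3/(2d)$. Since $\mathcal N(y)\le2W(y)$, (12) follows. ∎

**Lemma 4.2.** *For a suitable absolute constant $C_1$, statement (9) is traceable.*

*Proof.* It is vacuous if $J$ is empty. If $|J|=1$, it follows from (13) with $\delta=0$. Otherwise choose $s\in J-r$. By (11), the inductive statements and (12),
$$Q_r(y)\ge-a_{|J|-1}\sum_kv(k)W^k(y^k)-\eta\mathcal N(y)\ge-(\kappa a_{|J|-1}+2\eta)W(y).$$
In both cases $\eta$ does not depend on $C_1$. Choose $C_1$ so that $2\eta\le(nK)^{C_1}\varepsilon$. ∎

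### 4.3. A Poincaré inequality for empirical sums

Write $E_\alpha\psi=S_\alpha(\psi)/Z_\alpha$, and let $\mathrm{var}_\alpha$ be the corresponding empirical variance.

**Lemma 4.3.** *There is a polynomial $\Lambda$ in $d$ and $K$ such that, for $\psi$ any of the functions $G_\tau$ defined on the states of $\alpha$, the inequality*
$$\mathrm{var}_\alpha\psi\le\Lambda\,E_\alpha\Gamma\psi+\eta \tag{15}$$
*is traceable.*

*Proof.* Keep $\Gamma\psi$ as defined at $\alpha$. Let $\gamma$ be $\alpha$ or a descendant of positive size, and single out a free position $i$ of $\gamma$. The other free positions and the assigned elements form a frame $(J,A)$. Put $j=|J|$ and $F(l)=S_{\gamma[i\leftarrow l]}(\psi)$. We first prove by induction on $j$ that, for balanced $y$,
$$y\cdot F\le\kappa^jW(y)+(j+1)K^3S_\gamma(\Gamma\psi)+\eta Z_\gamma. \tag{16}$$

If $j=0$, then $F(l)=z(l)\psi_l$, where $\psi_l$ is the value at the completed state. Let $\bar\psi$ be the mean of $\psi_l$ with weights $v_i(l)z(l)$. Then
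$$y\cdot F=\sum_ly(l)z(l)(\psi_l-\bar\psi)\le\mathcal N(y)+\sum_lv_i(l)z(l)(\psi_l-\bar\psi)^2.$$
The function $\Gamma\psi$ includes the conditional variance at position $i$. So by (6), the last sum is at most $S_\gamma(\Gamma\psi)+\eta Z_\gamma$.

For $j\ge1$, apply Lemma 4.1 with some $s\in J$. Write $S_{kl}$ for the functional of $\gamma[s\leftarrow k][i\leftarrow l]$, and put $F^k(l)=S_{kl}(\psi)$. By (6), $F(l)$ differs from $\sum_kv(k)F^k(l)$ by at most $\eta z(l)$. Also $0\le F\le z$ and $z\cdot w\le2Z_\gamma$. Hence (10) and the Cauchy–Schwarz inequality give
$$y\cdot F\le\sum_kv(k)\,y^k\cdot F^k-\frac12\sum_{k,l}v(k)v(l)(p_k-p_l)\{F^k(l)-F^l(k)\}+\eta\{\mathcal N(y)+Z_\gamma\}.$$

The functionals $S_{kl}$ and $S_{lk}$ use the same free coordinates and the same weights. Their states differ only by the exchange of positions $i$ and $s$. By (3),
$$\{F^k(l)-F^l(k)\}^2\le4K^2H_s(k,l)\,S_{kl}(\Gamma\psi).$$
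The middle term in the previous display is therefore at most
$$\mathcal C+K^2\sum_{k,l}v(k)v(l)S_{kl}(\Gamma\psi)\le\mathcal C+K^3S_\gamma(\Gamma\psi)+\eta Z_\gamma,$$
where we used $v\le Kv_i$ and (6). Apply (16) to each $y^k$ and sum using (6). Inequality (12) absorbs both $\mathcal C$ and $\eta\mathcal N(y)$. This proves (16).

Now put $m_l=F(l)/z(l)$, and let $\bar m$ be their mean with weights $v_i(l)z(l)$. Put
$$B=\sum_lv_i(l)z(l)(m_l-\bar m)^2.$$
The vector $y(l)=t\,v_i(l)(m_l-\bar m)$ is balanced. It satisfies $y\cdot F=tB$ and $\mathcal N(y)\le t^2KB$. Take $t=1/(990d^2K^2)$. Then (8) gives $\kappa^jW(y)\le tB/2$, and (16) gives
$$B\le\Lambda_0S_\gamma(\Gamma\psi)+\eta Z_\gamma,\qquad \Lambda_0=1980d^3K^5.$$
Finally, (6) applied to $1$, $\psi$ and $\psi^2$ gives
$$Z_\gamma\mathrm{var}_\gamma\psi\le\sum_lv_i(l)\,Z_{\gamma[i\leftarrow l]}\mathrm{var}_{\gamma[i\leftarrow l]}\psi+B+\eta Z_\gamma.$$
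Induction on the size of $\gamma$ proves (15) with $\Lambda=d\Lambda_0$. ∎

### 4.4. Consistency of the estimates

**Lemma 4.4.** *Let $T=d^2\Lambda\lceil\log(1/\varepsilon)\rceil$ and $\varepsilon=(nKq_{\max})^{-C}$, with $C$ a sufficiently large absolute constant. Then the statement that a node is consistent is traceable.*

*Proof.* Consider the annealing path of a node $\alpha$. For $i\ge1$, write $S_i,Z_i,E_i,\mathrm{var}_i$ for the quantities at $\alpha_i$. Put $Z_0=f_1(x^*)$, $E_0\psi=\psi(x^*)$ and $S_0=Z_0E_0$. Relation (R2) reads
$$|S_{i-1}(\psi)-2S_i(\psi\varphi_i)|\le\varepsilon(Z_{i-1}+2Z_i). \tag{17}$$
Taking $\psi=1$ gives $Z_{i-1}\le3Z_i$. For $i\ge2$ it also gives $Z_i\le3Z_{i-1}$.

We next show that $Z_1\le3Z_0$. Let $\gamma$ be $\alpha_1$ or a descendant, of size $k$, obtained by assigning values $x_j$ to a set $I$ of free positions. With $v_j$ the rows of $V_1$, induction using (4) and (6) gives the traceable bound
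$$Z_\gamma\prod_{j\in I}v_j(x_j)\le Z_0\Big(\frac{1+1/d}{1-3n\varepsilon}\Big)^k\prod_{j\in I}\beta_j(x_j).$$
The case $I=\emptyset$ is the required inequality.

Fix $i$ and its functions $G_\tau$. Suppose that step $\tau$ uses $P_h$. Apply (R1) at the $N$ states on which $S_h$ is based. Together with (3), (7) and (15), this gives
$$|E_hG_{\tau-1}-E_hG_\tau|\le\eta,\qquad \mathrm{var}_hG_{\tau-1}\le\Big(1-\frac1{d^2\Lambda}\Big)\mathrm{var}_hG_\tau+\eta.$$
So $G=G_{(h-1)T}$ satisfies $\mathrm{var}_hG\le\eta$ and $|E_hG-E_hG_{hT}|\le T\eta$. Applying (17) to $1$, $G$ and $G^2$, we obtain
$$E_{h-1}(G-E_hG)^2\le6\,\mathrm{var}_hG+\eta.$$
Hence $|E_{h-1}G_{(h-1)T}-E_hG_{hT}|\le T\eta+\sqrt\eta$. Sum over $h\le i$, and use (17) with $\psi=1$, to get
$$\Big|G_0(x^*)-\frac{Z_{i-1}}{2Z_i}\Big|\le q\,(T\eta+\sqrt\eta).$$

Each ratio $Z_{i-1}/(2Z_i)$ is at least $1/6$, so the truncation at $1/16$ is inactive. The product in (5) telescopes. For large $C$ we conclude that $|\hat Z(\alpha)/Z_\alpha-1|\le1/(20d)$. Apply this to $\alpha$ and to its children. By (6), $\alpha$ is consistent. ∎

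*Proof of Proposition 3.1.* The following procedure satisfies Condition 2.3.

> **Algorithm 2: Trace$(\omega,x)$.**
>
> 1. Use (E) to find an inconsistent node.
> 2. Use Lemma 4.4 to find a violated relation, involving no larger node.
> 3. Apply Lemma 3.2. If it gives a failed test, return the label. Otherwise it gives a smaller inconsistent node; go to step 2 with that node.

There are at most $d$ rounds. Each estimate $\hat Z$ is computed directly from the first array and calls no other estimate, so each round has polynomial cost. Conditions 2.1 and 2.2 were checked in Section 3, with $\ell$ independent of $N$. Lemma 2.1 completes the proof. ∎

## 5. General weights and applications

### 5.1. Reduction to comparable weights

We add a small common vector to the rescaled rows of $V$, and remove its effect by a final rejection step. Softening a constraint and tuning weights by annealing follows Jerrum et al. (2004) and Chen and Liu (2026). The tuning affects only the acceptance probability, so its errors need not be traced. In this section $M$ is the true sum of Section 2.1.

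Let $H=M(\cdot,\cdot,u_3,\dots,u_d)$ with all $u_j$ positive. For positive vectors $a,y,y'$,
$$H(a,a)H(y,y')\le2H(a,y)H(a,y'). \tag{18}$$
To prove this standard inequality, write $y=ta+y_0$ and $y'=t'a+y_0'$, with $y_0,y_0'$ orthogonal to $a$ under $H$. The form $-H$ is positive semidefinite on that subspace. Since $H(y,y)\ge0$, we have $-H(y_0,y_0)\le t^2H(a,a)$, and likewise for $y_0'$. The Cauchy–Schwarz inequality gives $H(y_0,y_0')\le tt'H(a,a)$, and (18) follows.

Let $U$ be a positive matrix with rows $u_j$, and let $w$ be a positive vector. Let $\rho_j$ be the factor by which $M(U)$ changes when $u_j$ is replaced by $w$. Call $(U,w)$ *$C$-normalised* if $u_j\le w$ and $\rho_j\le Cd$ for all $j$. Put $K_0=44d^2$.

**Lemma 5.1.** *(a) If $(U,w)$ is $22$-normalised, then $M(u_1+w/K_0,\dots,u_d+w/K_0)\le2M(U)$.*

*(b) Let $\rho_j/2\le s_j\le2\rho_j$ for all $j$. Put $u_j'=s_ju_j$ and $w'=\sum_ju_j'$. Then $(U',w')$ is $8$-normalised.*

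*Proof.* (a) Let $h(t)=M(u_1+tw,\dots,u_d+tw)$. Apply (18) with $a=w$ to each pair of positions and sum. This gives $hh''\le2(h')^2$, so $1/h$ is convex. Therefore $h(0)/h(t)\ge1-t\sum_j\rho_j\ge1-22d^2t$.

(b) Let $\rho_{ij}$ be the factor by which $M(U)$ changes when $u_i$ is replaced by $u_j$. For $i\neq j$, apply (18) at positions $i,j$ with $a=u_j$, $y=u_i$ and $y'=w$. This gives $\rho_{ij}\rho_j\le2\rho_i$, which also holds for $i=j$. The new factor at position $i$ is $\sum_j(s_j/s_i)\rho_{ij}\le8d$. ∎

*Proof of Theorem 1.2.* We maintain rows $u_j=\zeta_j(v_j+t\mathbf 1)$ and a vector $w$ with $u_j\le w$ for all $j$. After clearing denominators, the rows $K_0u_j+w$ form a $(K_0+1)$-comparable matrix. So Proposition 3.1 applies to them. Initially $\zeta_j=1$, $t=d2^b$ and $w=(1+1/d)t\mathbf 1$. This pair is $22$-normalised.

Given a draw $x$ for the rows $K_0u_j+w$, mark each position $j$ independently with probability $w(x_j)/\{K_0u_j(x_j)+w(x_j)\}$. If the pair is $22$-normalised, the probability $p_0$ of no mark is at least $1/2$, by Lemma 5.1(a). The probability that only $j$ is marked is $p_0\rho_j/K_0$, and $\rho_j\ge1$. A polynomial number of trials therefore gives integers $s_j\in[\rho_j/2,2\rho_j]$, with any prescribed inverse polynomial error probability. We force $1\le s_j\le44d$ whatever the outcome.

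Update $U$ and $w$ as in Lemma 5.1(b), and then divide $t$ by $1+1/d$. The last operation multiplies each $\rho_j$ by at most $e$. Since $8e<22$, the new pair is $22$-normalised if the estimates were accurate. The inequalities $u_j\le w$ hold in all cases.

Repeat until $t\le\{dn^d2^{(b+1)d}\}^{-1}$. This takes polynomially many rounds, and all numbers keep polynomial length. At the end,
$$M(v_1+t\mathbf 1,\dots,v_d+t\mathbf 1)\le M(V)+1\le2M(V).$$

Now run the sampler of Proposition 3.1 once for the final rows $K_0u_j+w$. Keep its output $x$ with probability
$$\prod_j\frac{K_0\zeta_jv_j(x_j)}{K_0u_j(x_j)+w(x_j)}.$$
For every outcome of the tuning, $x$ is returned with probability proportional to (1). The same is therefore true after averaging over the tuning.

We may arrange that all the estimates are accurate with probability at least $1/2$. In that case the last step keeps a draw with probability at least $1/4$. The overall acceptance probability is at least $1/16$, and a fixed number of repetitions completes the proof. ∎

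### 5.2. Products of two densities

*Proof of Theorem 1.1.* Take two disjoint copies of $[m]$, and let $d=m$. For an $r$-set $S$ in the first copy and an $(m-r)$-set $T$ in the second, put
$$g(S\sqcup T)=g_1(S)\,g_2([m]\setminus T).$$
Put $g=0$ on the other $m$-sets. This function is strongly log-concave. Let $v_j$ be the indicator of the two copies of $j$. A state of positive weight in (1) chooses one copy of each element. So $T=[m]\setminus S$, and the weight is $g_1(S)g_2(S)$. Apply Theorem 1.2. ∎

*Proof of Corollary 1.3.* Parts (a) and (b) follow from Theorem 1.1 and Section 2.1, after clearing denominators in (b). A set of positive weight for each factor is found greedily.

For (c), let $t\ge1$ be the total count. We may assume that the cell bounds $u_{ij}$ are at most $t$. Put $p=2t^2$ and give each cell $2p$ elements. A set containing $p+a_{ij}$ elements of cell $(i,j)$ represents the array $(a_{ij})$.

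The sets with $0\le a_{ij}\le u_{ij}$ and the required row sums are the bases of a matroid. To check this, take two such sets and an element lying only in the first. If the second has an element in the same cell which the first lacks, exchange the two. Otherwise the first set has more elements in this cell, and hence fewer in another cell of the same row. An element can then be taken from that cell. The column sums define a second matroid in the same way.

By (a), we obtain each admissible table with probability proportional to
$$\varrho(a)=\prod_{i,j}\binom{2p}{p+a_{ij}}\Big/\binom{2p}{p}.$$
Each factor lies in $[1-a_{ij}^2/p,1]$, so $1/2\le\varrho(a)\le1$. Keeping the table with probability $1/\{2\varrho(a)\}$ makes it exactly uniform. ∎

## 6. Discussion

For the products in Theorem 1.1, exact simulation is possible with trials of bounded polynomial cost. The sampler never verifies its hat function. It only needs to explain a violation when one is presented, and branch B of Algorithm 1 turns that explanation into the missing mass.

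We have not tried to reduce the degree of the polynomial, and the algorithm is not practical as it stands. Theorem 1.1 requires strong log-concavity of the complement of $g_2$. This is automatic for matroids and strongly Rayleigh laws, but we do not treat two arbitrary strongly log-concave factors. The mixture posteriors with unknown component parameters studied by Dai (2017) are also outside its scope.

Lemma 2.1 does not involve matroids. It applies whenever the accuracy of a pilot has a traceable proof. It would be interesting to find such proofs for perfect matchings in non-bipartite graphs, and for contingency tables with margins written in binary.

## References

Anari N., Liu K., Oveis Gharan S. and Vinzant C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Proceedings of the 51st ACM Symposium on Theory of Computing*, 1–12.

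Azar Y., Broder A. Z. and Frieze A. M. (1994). On the problem of approximating the number of bases of a matroid. *Information Processing Letters*, **50**: 9–11.

Borcea J., Brändén P. and Liggett T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, **22**: 521–567.

Brändén P. and Huh J. (2020). Lorentzian polynomials. *Annals of Mathematics*, **192**: 821–891.

Chen X. and Liu K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

Dai H. (2017). A new rejection sampling method without using hat function. *Bernoulli*, **23**: 2434–2465.

Dai H., Pollock M. and Roberts G. O. (2019). Monte Carlo fusion. *Journal of Applied Probability*, **56**: 174–191.

Fill J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Annals of Applied Probability*, **8**: 131–162.

Göbel A., Liu J., Manurangsi P. and Pappik M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

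Jeřábek E. (2007). Approximate counting in bounded arithmetic. *Journal of Symbolic Logic*, **72**: 959–993.

Jerrum M., Sinclair A. and Vigoda E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, **51**: 671–697.

Jerrum M., Valiant L. G. and Vazirani V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, **43**: 169–188.

Karp R. M., Luby M. and Madras N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, **10**: 429–448.

Moser R. A. (2009). A constructive proof of the Lovász local lemma. *Proceedings of the 41st ACM Symposium on Theory of Computing*, 343–350.

OpenAI (2026a). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.

OpenAI (2026b). Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math.

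Oppenheim I. (2018). Local spectral expansion approach to high dimensional expanders part I: descent of spectral gaps. *Discrete and Computational Geometry*, **59**: 293–330.

Propp J. G. and Wilson D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, **9**: 223–252.

Shenfeld Y. and van Handel R. (2019). Mixed volumes and the Bochner method. *Proceedings of the American Mathematical Society*, **147**: 5385–5402.

Vence-Nogueira R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.
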